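\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\re}{\mathit{re}}
\newcommand{\ue}{\mathit{ue}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Heterogeneous energy stores: an exact solution for Markov inputs
without rate constraints, and the optimal technology mix at high
reliability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Renewable electricity systems are expected to rely on several storage
technologies, some efficient and some cheap. The right mixture is usually
sought numerically. We give two analytical solutions. The first is for any
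number of stores with differing efficiencies and no rate constraints, when
the generation-demand balance is driven by a finite Markov chain with
phase-type increments. We obtain the optimal value function and the
unserved energy exactly, as products of matrices whose size does not depend
on the number of stores. The second is for the dimensioning problem in
which capacity and power are both bought at linear cost, and the balance is
bounded, stationary and satisfies a Cram\'er--Lundberg condition. As the
permitted unserved energy $\delta$ tends to zero, we find the least cost
and the optimal capacities to within a bounded error. To first order the
mixture costs the same as a single store having both the best efficiency
and the lowest capacity price. The cheapest store has capacity of order
$\log(1/\delta)$, the most efficient has capacity of order
$\log\log(1/\delta)$, and the others remain bounded. In the Markov model
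without rate constraints, a convex hull gives the limits of these bounded
capacities. For two stores and independent, bounded inputs with positive
drift, the two orders of growth persist under fixed power ratings, provided
that the cheap store can meet the peak shortfall.
\end{abstract}

\textbf{Notation}

\begin{tabular}{ll}
$E_i,\,P_i,\,Q_i$ & capacity, output power and input power of store $i$\\
$\eta_i,\,c_i$ & round-trip efficiency and unit capacity cost of store $i$\\
$Y_i$ & cumulative capacity $E_1+\dots+E_i$\\
$s_i(t),\,r_i(t)$ & level of store $i$, and its increment, at time $t$\\
$\re(t),\,u(t)$ & residual energy and imbalance at time $t$\\
$\ue(t),\,U$ & unserved energy to time $t$, and its least long-run mean rate\\
$\delta,\,L$ & reliability standard, and $L=\log(1/\delta)$\\
$C(\delta)$ & least cost of achieving $U\le\delta$\\
$\theta$ & exponential decay rate of unserved energy with capacity\\
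$x^+,\,x^-,\,\one$ & $\max(x,0)$, $\max(-x,0)$, and a column vector of ones
\end{tabular}

\bigskip
\textbf{Abbreviations}

\begin{tabular}{ll}
ACAES & adiabatic compressed air energy storage\\
GRTEF & greatest-round-trip-efficiency-first policy
\end{tabular}

\section{Introduction}

An electricity system supplied mainly by wind and sun must store enough
energy to survive rare and prolonged droughts. The technologies which offer
capacity cheaply, such as hydrogen, return less than half of the energy put
into them. Those which are efficient, such as compressed air or batteries,
cost far more per unit of capacity. A planner has to decide how much of
each to build.

Zachary~\cite{Z} studied this question for Great Britain and found that a
very small efficient store has a very large effect. Adding 2.5 TWh of ACAES
reduced the required hydrogen capacity from 120 TWh to 73 TWh. In that
study the stores are scheduled by an approximate value function, taken to
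be a sum of one exponential per store. Their dimensions are found by
numerical experiment, and the saving is associated with variation on
several timescales. This leaves open what the true value function is, how
the optimal mixture is determined, and how generally such savings occur.

For stores which only discharge, optimal scheduling is well
understood~\cite{ETA,ZTECA}. The dimensioning and control of rechargeable
stores with differing efficiencies is posed as an open problem
in~\cite{ZTECA}, and the treatments known to us are numerical (see, e.g.,
\cite{YN,Car}). A \emph{single} store with Markov input is a fluid queue,
for which there are exact formulae~\cite{Mitra,Rogers,SL}. Deulkar, Nair
and Kulkarni~\cite{DNK} use this theory to show that the capacity needed to
meet a standard $\delta$ grows like $\log(1/\delta)$. Several stores form a
reflected process in a box with one dimension for each store, which recent
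work studies by simulation~\cite{Hanser}. Multidimensional fluid models are
rarely solvable; one recent exception, with a different structure, is given
in~\cite{VH}.

In the present paper we show that, without rate constraints and for a broad
class of Markov inputs, the problem is exactly solvable for any number of
stores. The reason is that the imbalance which one store passes to the next
is again a Markov input \emph{on the same set of phases}. The value function
is a product of one matrix exponential per store, and the work needed to
evaluate it is linear in the number of stores.

We then solve the dimensioning problem of~\cite{Z} in the limit of high
reliability. Here power ratings are bought along with capacities, and the
input may be any bounded stationary process satisfying a Cram\'er--Lundberg
condition. Let technology~$1$ be the most efficient and technology~$n$ the
cheapest. Then the least cost is
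\[
 C(\delta)=\frac{c_n}{\theta}\log\frac1\delta
 +\frac{c_1-c_n}{\theta}\log\log\frac1\delta+O(1),
\]
where $\theta$ is the decay rate for technology~$1$ \emph{used alone}. The
mixture thus has the price of one technology and the efficiency of another.
It saves a fixed fraction of the cost of any single technology, even when
successive periods are independent. Variation on several timescales is
therefore not needed for the saving.

Several of our tools are established ones. Watching a fluid queue only at
its boundaries, and differentiating with respect to its capacity, are both
used for a single buffer~\cite{Rogers,SL,SR}. What we add is their
iteration along a sequence of lossy stores. With two phases and no losses
the resulting equations are the renormalisation equations for a random
potential in~\cite{LMF}. Our bounds use exponential martingales in the
manner of Kingman~\cite{Kingman}. The idea that a logarithmically small
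buffer suffices when its drift can be steered appears, for a different
problem, in Neely~\cite{Neely}.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:policy} gives
the exact solution. Section~\ref{sec:dim} gives the dimensioning law, a
sharper form of it for Markov inputs without rate constraints, and a
coarser form for two stores with fixed ratings and independent inputs.
Section~\ref{sec:app} illustrates the results with GB costs, and
Section~\ref{sec:conc} discusses their limits. Proofs are in the Appendix.

\section{Model}\label{sec:model}

We use the discrete-time model of~\cite{Z}. The stores are numbered so that
$1\ge\eta_1>\dots>\eta_n>0$. Stored energy is measured by what can be
delivered, so losses are charged on input. The levels satisfy the
\emph{capacity constraints}
\begin{equation}\label{eq:cap}
 s_i(t)=s_i(t-1)+r_i(t),\qquad 0\le s_i(t)\le E_i,
\end{equation}
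and the \emph{rate constraints}
\begin{equation}\label{eq:rate}
 -P_i\le r_i(t)\le\eta_iQ_i .
\end{equation}
The \emph{residual energy} $\re(t)$ is generation less demand. The
\emph{imbalance} and the \emph{unserved energy} are
\begin{equation}\label{eq:u}
 u(t)=\re(t)-\sum_i\bigl(r_i(t)^+/\eta_i-r_i(t)^-\bigr),\qquad
 \ue(t)=\sum_{t'\le t}u(t')^- .
\end{equation}
A policy must also satisfy the \emph{sign conditions}: $u(t)\ge0$ if
$\re(t)\ge0$, and $u(t)\le0$ if $\re(t)\le0$. One store may charge another.
A policy is \emph{non-anticipatory} if each decision uses only past and
present information. Otherwise it uses \emph{foresight}.

The second sign condition, which forbids discarding stored energy, is no
real restriction. Given a policy which violates it, use the same rates,
reduce charging where a store would overfill, and then reduce discharging
until the condition holds. By induction every level is at least as high as
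before, and no more energy is unserved.

The process $\re$ is stationary with finite mean. A \emph{design} is a
choice of all the $E_i,P_i,Q_i\ge0$. For a given design, with the stores
initially full, let $U$ be the infimum over policies of
$\limsup_t\Ex\,\ue(t)/t$. Our results hold whether or not this infimum
admits policies with foresight. The cost of a design is
\begin{equation}\label{eq:cost}
 \sum_i\bigl(c_iE_i+c_i^PP_i+c_i^QQ_i\bigr),\qquad
 c_1>\dots>c_n>0,\quad c_i^P,c_i^Q\ge0 .
\end{equation}
Let $C(\delta)$ be the infimum of the costs of designs with $U\le\delta$,
and put $L=\log(1/\delta)$. Finally, define
\[
 \xi(t)=\eta_1\re(t)^+-\re(t)^-,\qquad \mu=\Ex\,\xi(t).
\]
Thus $\mu$ is the drift of an unlimited store of the best efficiency.

\section{Nature of the optimal policy without rate constraints}
\label{sec:policy}

Throughout this section the constraints~\eqref{eq:rate} are absent.

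\subsection{Scheduling by efficiency}

The GRTEF policy offers each surplus, and each shortfall, to the stores in
the order $1,\dots,n$. Each store takes as much as it can and passes on the
rest.

\begin{proposition}\label{prop:grtef}
Without rate constraints, and for any residual energy sequence and initial
levels, the GRTEF policy minimises $\ue(t)$ for every $t$. This remains true
if the sign conditions are dropped. Raising an initial level by $z$ lowers
the minimum by an amount in $[0,z]$.
\end{proposition}

The optimality of GRTEF is asserted in~\cite{Z}, with a sketch of proof,
when output constraints alone are absent. Input constraints must be absent
too. For example, take two empty stores with $E_i=Q_i=1$, $\eta_1=1$ and
$\eta_2=1/2$, and residual energies $1,2,-2$. Then GRTEF leaves half a unit
unserved, whereas charging store~2 first serves everything. We therefore
prove the proposition in full.

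\begin{corollary}\label{cor:mono}
Without rate constraints, $U=\lim_t\Ex\,\ue(t)/t$ under GRTEF, from any
initial levels. It is a convex, nonincreasing function of
$(E_1,\dots,E_n)$. It does not increase when capacity is moved from a store
to a more efficient one.
\end{corollary}

\subsection{Value functions}

We describe the residual energy by a signed version of the Markovian
arrival process of Neuts~\cite{Neuts}.

\medskip\noindent\textbf{Condition (M).}
A continuous-time Markov chain has $m$ \emph{phases}, divided into nonempty
sets $\cJ_+$ and $\cJ_-$, and an irreducible generator $G_0+G_1$. The
matrix $G_1\ge0$ gives the rates of \emph{marked} transitions, which may
leave the phase unchanged. The off-diagonal entries of $G_0$ give the rates
of unmarked transitions, none of which passes between $\cJ_+$ and $\cJ_-$.
Period~$t$ ends at the $t$th marked transition. The magnitude of $\re(t)$ is
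the length of that period on the clock of the chain, and its sign is that
of the phases visited.

\medskip
The clock of the chain thus measures energy. Condition~(M) covers every
irreducible finite hidden Markov model whose positive and negative outputs
have phase-type laws. Such laws approximate any law on $(0,\infty)$, and
the hidden chain may be periodic or have many timescales.

Let the row vector $w_0$ solve $w_0(G_0+G_1)=0$ and $w_0G_1\one=1$. Its
entries are the mean energies per period in the various phases. The
stationary law of the phase at the start of a period is $\pi=w_0G_1$. Let
$\Pi_\pm$ be the diagonal projections onto $\cJ_\pm$. For a discount factor
$\beta\in(0,1]$, put $A_0=G_0+\beta G_1$, and for $i=1,\dots,n$ define
\begin{equation}\label{eq:rec}
\begin{gathered}
 D_i=\eta_i\Pi_+-\Pi_-,\qquad M_i=D_i^{-1}A_{i-1},\qquad
 B_i=\Pi_+e^{-E_iM_i}+\Pi_-,\\
 A_i=D_iB_iM_iB_i^{-1},\qquad w_i=w_{i-1}D_iB_i^{-1}D_i^{-1}.
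\end{gathered}
\end{equation}

\begin{theorem}\label{thm:exact}
Assume (M) and no rate constraints. Then each $B_i$ is invertible, and each
$A_i$ generates an irreducible chain on the same $m$ phases, killed if
$\beta<1$.
\begin{enumerate}
\item[(a)] For $\beta<1$, the least value of
$\Ex\sum_{t\ge1}\beta^{t-1}u(t)^-$, from phase $j$ and levels
$s_1,\dots,s_n$, is the $j$th entry of
\begin{equation}\label{eq:value}
 e^{-s_1M_1}B_1^{-1}\;e^{-s_2M_2}B_2^{-1}\cdots e^{-s_nM_n}B_n^{-1}\,
 (-A_n)^{-1}\Pi_-\one .
\end{equation}
\item[(b)] For $\beta=1$, we have $U=w_n\Pi_-\one$.
\end{enumerate}
\end{theorem}

The idea is as follows. A store passes on surplus only when it is full, and
shortfall only when it is empty. Whenever the next store receives anything,
the level of the first is therefore determined by the sign of the phase.
In between, the later stores do not move. So no level has to be carried
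forward as part of the state.

Each formula needs $O(n)$ exponentials, products and inverses of
$m\times m$ matrices. A grid-based dynamic programme, by contrast, has
exponentially many states in $n$. With Corollary~\ref{cor:mono}, the choice
of capacities at any standard $\delta$ becomes an explicit convex programme
in $n$ variables.

It is useful to regard the stores as stacked in order. Put $Y_0=0$ and
$\eta(y)=\eta_i$ for $Y_{i-1}\le y<Y_i$. Let $A(y)$ and $w(y)$ be the result
of~\eqref{eq:rec} when only the first $y$ units of capacity are present.

\begin{corollary}\label{cor:flow}
In the setting of Theorem~\ref{thm:exact} with $\beta=1$, the functions $A$
and $w$ are continuous and $wA=0$. Between the points $Y_i$,
\begin{equation}\label{eq:flow}
 A'=\Pi_+A\Pi_-A+\eta^{-1}\Pi_-A\Pi_+A,\qquad
 w'=w\bigl(\Pi_-A\Pi_-+\eta^{-1}\Pi_+A\Pi_+\bigr).
\end{equation}
\end{corollary}

\section{Nature of optimal mixtures}\label{sec:dim}

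From now on $n\ge2$. Constants implied by $O(\cdot)$ may depend on the
residual energy process and the technologies, but not on $\delta$ or the
capacities.

\subsection{Buying capacity and power}

Here no Markov structure is needed. We use the following
Cram\'er--Lundberg condition.

\medskip\noindent\textbf{Condition (L).}
The process $\re$ is adapted to a filtration $(\mathcal F_t)$, with
$|\re(t)|\le\bar x$ and $\mu>0$. There are constants $\theta>0$ and
$\bar h$, and an adapted process $1\le h_t\le\bar h$, such that
$\Ex[h_te^{-\theta\xi(t)}\mid\mathcal F_{t-1}]=h_{t-1}$.

\medskip
For bounded independent inputs with $\mu>0$ and some chance of shortfall,
this holds with $h_t=1$. By the Perron--Frobenius theorem it also holds for
a bounded, irreducible, finite hidden Markov model with $\mu>0$, provided
that the sum of $\xi$ around some cycle of the hidden chain can be
negative. Of all the storage parameters, only $\eta_1$ enters $\theta$.

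\begin{proposition}\label{prop:two}
Assume (L), and take two stores without rate constraints. There are
$b_1,b_2,R>0$ such that, for all $E_1\ge R$ and $E_2\ge0$,
\begin{equation}\label{eq:two}
 b_1E_2e^{-\theta E_1}-b_2\;\le\;\log U+\theta(E_1+E_2)\;\le\;
 b_2E_2e^{-\theta E_1}+b_2 .
\end{equation}
\end{proposition}

\begin{theorem}\label{thm:law}
Assume (L), with the rate constraints~\eqref{eq:rate} and the
costs~\eqref{eq:cost}. As $\delta\to0$,
\begin{equation}\label{eq:law}
 \theta\,C(\delta)=c_nL+(c_1-c_n)\log L+O(1).
\end{equation}
Any designs with $U\le\delta$ and cost $C(\delta)+O(1)$ satisfy
\[
 \theta E_1=\log L+O(1),\qquad E_i=O(1)\ \ (1<i<n),\qquad
 \theta E_n=L-\log L+O(1).
\]
There is also $\gamma>0$ such that, for small $\delta$, meeting the
standard with any single technology costs at least $(1+\gamma)C(\delta)$.
\end{theorem}

Informally, a drought which exhausts the system lasts for a time of order
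$L$. During it the efficient store is usually nearly empty, and so takes
almost every passing surplus. It fills only about $Le^{-\theta E_1}$ times,
and only then does the poor efficiency of the large store matter. The large
store is refilled between droughts, with energy that would otherwise be
spilled.

\subsection{A screening rule}

Under (M), the exact solution also yields the constant terms. Plot the
technologies as the points $(1/\eta_i,c_i)$ and form their lower convex
hull. Let $-\sigma_i$ be its slope between $1/\eta_i$ and $1/\eta_{i+1}$,
so that $\sigma_1\ge\dots\ge\sigma_{n-1}>0$. Put
$d_i=1/\eta_{i+1}-1/\eta_i$.

\begin{theorem}\label{thm:sharp}
Assume (M) and $\mu>0$, with no rate constraints and no power costs. There
are $\theta,K>0$ such that $U\sim Ke^{-\theta E_1}$ as $E_1\to\infty$ when
store~1 is used alone. Put $\kappa=\eta_1K/\mu$.
\begin{enumerate}
\item[(a)] As $E_1\to\infty$, uniformly in $E_2,\dots,E_n\ge0$,
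\begin{equation}\label{eq:sharp}
 \log U=\log K-\theta Y_n
 +(1+o(1))\,\theta\kappa Y_n\sum_{i<n}d_ie^{-\theta Y_i}+o(1).
\end{equation}
\item[(b)] As $\delta\to0$, the optimal designs satisfy
\begin{gather*}
 \theta E_1=\log\frac{c_n\kappa L}{\sigma_1}+o(1),\qquad
 \theta E_i=\log\frac{\sigma_{i-1}}{\sigma_i}+o(1)\quad(1<i<n),\\
 \theta Y_n=L+\log K+\frac{c_1-c_n}{c_n}+o(1).
\end{gather*}
\end{enumerate}
\end{theorem}

An intermediate technology thus keeps a positive capacity in the limit
exactly when it is a corner of the hull. The weather affects that capacity
only through the scale $1/\theta$. More generally, however many phases and
stores there are, the weather enters only through $\mu$, $\theta$ and $K$,
all of which describe a single store. The rule is a counterpart for storage
of the screening curves used to choose among generators~\cite{Stoft}.

\subsection{Binding rate constraints}

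In Theorem~\ref{thm:law}, ample power can be bought at bounded cost. We now
fix the ratings instead, and allow them to bind. Take two stores. For
$k\in[0,1]$, let $g_k(x)$ be the maximum of $kr_1+r_2$ subject
to~\eqref{eq:rate} and to $u\ge0$, when the residual energy is $x$. Put
$\cK=\{0,\eta_2,\eta_2/\eta_1,1\}$.

\begin{theorem}\label{thm:rates}
Let $n=2$ and fix $P_1,Q_1,P_2,Q_2>0$. Let the $\re(t)$ be independent
copies of a bounded variable $X\ge-P_2$ with $\mathbb P(X<0)>0$. Suppose
that $\Ex\,g_k(X)>0$ for $k\in\cK$, and let $\theta$ be the largest number
with $\Ex\,e^{-\theta g_k(X)}\le1$ for all $k\in\cK$. Then the least
capacity cost of achieving $U\le\delta$ is $c_2L/\theta+O(\log L)$. Any
capacities which achieve the standard at such a cost satisfy
\[
 E_1=\Theta(\log L),\qquad E_2=L/\theta+O(\log L).
\]
\end{theorem}

The drift hypothesis holds, for instance, if store~2 alone has positive
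drift. The policy in the proof is non-anticipatory and may cross-charge.
Away from the capacity limits of store~2, it solves the one-step linear
programme of~\cite{Z} with marginal values $k(s_1)$ and $1$. The function
$k$ is a smoothed staircase which descends through the points of $\cK$.

\section{Application with GB storage costs}\label{sec:app}

The efficiencies used in~\cite{Z} for batteries, ACAES and hydrogen are
$0.9$, $0.7$ and $0.4$. The capacity costs given there, converted to
dollars per deliverable kWh, are $105.4$, $10.76$ and $1.265$.

\begin{example}\label{ex:1}
\emph{Two phases.} Let $m=2$ and $\beta=1$, and write $w_i=(W_i,U_i)$. These
are the mean surplus and shortfall left by the first $i$ stores.
Equation~\eqref{eq:flow} shows that $\chi=A_{+-}/U=A_{-+}/W$ does not depend
on $y$, and that $U'=-\chi UW$ and $W'=-\chi UW/\eta$. Hence
\[
 W_i-\frac{U_i}{\eta_i}=W_{i-1}-\frac{U_{i-1}}{\eta_i}=:\Delta_i,\qquad
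 \frac{U_i}{W_i}=\frac{U_{i-1}}{W_{i-1}}\,e^{-\chi\Delta_iE_i}.
\]

Suppose that the inputs are independent, with unit exponential magnitude,
and are positive with probability $3/4$. Then $\chi=1$, $W_0=3/4$ and
$U_0=1/4$. Take $\delta=3\times10^{-4}U_0$. The ratios $W_0/U_0$ and
$\delta/U_0$ are then close to those of the GB study. Hydrogen alone needs a
capacity of $50.6$, and ACAES alone needs $19.0$. An ACAES store of capacity
$1.07$ serves half of all shortfall, and reduces the hydrogen requirement
to $25.6$. The capacity cost falls by 31\%. As $\delta\to0$, the cost of
hydrogen alone tends to $22/7$ times that of the best mixture of the two.

In~\cite{Z} the ACAES store similarly has between 4\% and 5\% of the
deliverable capacity of the hydrogen store, and serves 43\% of the
shortfall. Our example is not fitted to weather data, but it shows that
such proportions can arise with no serial dependence at all.
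\end{example}

\begin{example}
\emph{Three technologies.} The costs above give $\sigma_1=298$ and
$\sigma_2=8.86$. ACAES is therefore a corner of the hull, and its capacity
tends to $3.52/\theta$ under every model covered by
Theorem~\ref{thm:sharp}. The battery has
$\theta E_1=\log(\kappa L/236)+o(1)$. For the input of Example~\ref{ex:1},
$\kappa=1/3$. At these prices, then, the regime in which the battery is
large lies far beyond any practical standard, and numerical designs should
be taken from Theorem~\ref{thm:exact}.
\end{example}

\section{Conclusions}\label{sec:conc}

Without rate constraints, a system of stores with Markov phase-type input
can be solved exactly, one store at a time. Under a Cram\'er--Lundberg
condition, and at high reliability, the best mixture holds nearly all its
capacity in the cheapest technology, yet performs almost as if all of it
had the best efficiency. This gives a general explanation for savings of
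the kind observed in~\cite{Z}.

The exact formulae do not extend to binding rate constraints, since a store
may then pass on imbalance at any level. Theorem~\ref{thm:law} includes
those constraints, but the cost of power falls within its error term. It
therefore does not identify the optimal ratings, whose cost is substantial
in practice. Theorem~\ref{thm:rates} does not cover a cheap store which
cannot meet the peak shortfall by itself. Finally, we have not treated
leakage, or weather whose droughts have heavier than exponential tails.

\appendix
\section{Proofs}

Symbols introduced within a proof are local to it.

\begin{proof}[Proof of Proposition~\ref{prop:grtef}]
Fix a horizon $N$. Let $V_t(s)$ be the energy unserved by GRTEF at times
$t+1,\dots,N$ when $s(t)=s$. Define the convex set
\[
 \mathcal C=\{v:\ 0\le v_1\le\dots\le v_n\le1,\quad
 \eta_1v_1\ge\dots\ge\eta_nv_n\}.
\]
We claim that for all $s,s'$ there is $v\in\mathcal C$ with
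\begin{equation}\label{eq:mv}
 V_t(s)-V_t(s')=v\cdot(s'-s).
\end{equation}
This holds for $t=N$ with $v=0$. Assume it for $t$. Let $k$ be the first
store which GRTEF does not leave empty (if $\re(t)<0$) or full (if
$\re(t)\ge0$) at time $t$, with $k=n+1$ if there is none. For
$v\in\mathcal C$ define a price $p$ as follows. If $\re(t)<0$, then $p=v_k$,
or $p=1$ when $k=n+1$. If $\re(t)\ge0$, then $p=\eta_kv_k$, or $p=0$ when
$k=n+1$.

The GRTEF step is continuous in the state, and is affine on the polyhedron
belonging to each $k$. There, an extra unit in a store $i<k$ becomes one
extra unit in store $k$ if $\re(t)<0$, and $\eta_k/\eta_i$ extra units if
$\re(t)\ge0$. When $k=n+1$ it is served or spilled instead. Take $s,s'$ in
one polyhedron and apply~\eqref{eq:mv} to their images. We
obtain~\eqref{eq:mv} for $t-1$, with $v_i$ replaced by $\max(v_i,p)$ if
$\re(t)<0$ and by $\min(v_i,p/\eta_i)$ otherwise. Both vectors lie in
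$\mathcal C$. For general $s,s'$, cut the segment joining them into such
pieces and average. This proves the claim, and with it the bound on the
effect of the initial levels.

Now let $r$ be the GRTEF decision at time $t$ from state $s$, and let $r'$
be any decision satisfying~\eqref{eq:cap}. Let $u,u'$ be their imbalances.
Take $v$ from~\eqref{eq:mv} for the pair $s+r$, $s+r'$, and take $p$ as
above. Since $\eta_iv_i\le v_j$ for all $i,j$, each $r_i$ maximises
\[
 (v_i-p/\eta_i)\,y^++(p-v_i)\,y^-\quad\text{over}\quad -s_i\le y\le E_i-s_i .
\]
Summing over $i$ gives $v\cdot r+pu\ge v\cdot r'+pu'$. Also $pu=-u^-$ and
$pu'\ge-(u')^-$. Hence $u^-+V_t(s+r)\le(u')^-+V_t(s+r')$, and optimality
follows by backward induction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mono}]
From empty stores, $\Ex\,\ue(t)$ is subadditive in $t$, by stationarity and
Proposition~\ref{prop:grtef}. So the limit exists. Other initial levels
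change $\ue(t)$ by at most $Y_n$. Now drop the sign conditions and start
from empty. Then $\ue(t)$ is convex in the rates and~\eqref{eq:cap} is
linear, which gives convexity and monotonicity in the capacities. To move
capacity, split a store proportionally, raise the efficiency of one part,
and merge it with the store of that efficiency. None of these steps lowers
any $u(t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Feeding in the energy of each period continuously does not change what
GRTEF does over that period. Consider then one store $(E,\eta)$, fed by an
irreducible, possibly killed, chain $J$ with generator $A$. Define $D,M,B$
as in~\eqref{eq:rec}. On the clock of $J$, the level $s$ has velocity
$D_{jj}$ in phase $j$, except when the store is \emph{blocked}. This means
that $j\in\cJ_+$ and $s=E$, or that $j\in\cJ_-$ and $s=0$. There is exactly
one blocked state for each phase.

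Let $\tau$ be the first time of blocking or killing. It is almost surely
finite, because the chance that the phase stays fixed for a time $E/\eta$
is bounded below. Let $H(s)_{jk}$ be the probability, from $(j,s)$, of
being blocked in phase $k$ at time $\tau$. For any vector $f$,
\[
 \Bigl(D\frac{d}{ds}+A\Bigr)e^{-sM}f=0 .
\]
So $(e^{-sM}f)_J$, set to zero on killing, is a bounded martingale up to
$\tau$. In the blocked state of phase $k$ it equals $(Bf)_k$. Optional
stopping gives $e^{-sM}=H(s)B$. Thus $B$ is invertible and
$H(s)=e^{-sM}B^{-1}$.

Now watch $(J,s)$ only while it is blocked. By the strong Markov property
we obtain a Markov chain on the $m$ phases, with initial law
$H(s)_{j\cdot}$. From a blocked state $(j,s)$, the phase jumps to $k$ at
rate $A_{jk}$, and the next blocked phase then has law $H(s)_{k\cdot}$. In
such a state $H(s)_{j\cdot}$ is the $j$th unit vector. The new generator is
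therefore
\[
 \Pi_+AH(E)+\Pi_-AH(0)=D(\Pi_+e^{-EM}+\Pi_-)MB^{-1}=DBMB^{-1}.
\]
It is irreducible because $H(s)_{kk}>0$. It is conservative if $A$ is.
Otherwise it has a finite lifetime and so is invertible.

Under GRTEF, the energy passed on by a store is precisely its blocked clock
time, and the later stores are at rest at all other times. The watched
chain is thus the input to the next store. By induction, the output of
store $n$ has generator $A_n$, and its initial law is the $j$th row of
$H_1(s_1)\cdots H_n(s_n)$. The unserved energy is the time which this chain
spends in $\cJ_-$. The generator $A_0$ kills the input with probability
$1-\beta$ at the end of each period, so~\eqref{eq:value} is the discounted
cost of GRTEF. That cost equals $(1-\beta)\Ex\sum_t\beta^{t-1}\ue(t)$, and
is minimal by Proposition~\ref{prop:grtef}. This proves~(a).

For (b), note that $w_0A_0=-(1-\beta)\pi$, and that~\eqref{eq:rec} gives
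\begin{equation}\label{eq:wA}
 w_iA_i=w_{i-1}A_{i-1}B_i^{-1}.
\end{equation}
For $\beta<1$ it follows that
\[
 w_n\Pi_-\one=(1-\beta)\,\pi B_1^{-1}\cdots B_n^{-1}(-A_n)^{-1}\Pi_-\one .
\]
By (a), the right side is the Abel mean of $\Ex\,u(t)^-$ for stationary
input and empty stores. By Corollary~\ref{cor:mono} it tends to $U$ as
$\beta\to1$. The left side is continuous at $\beta=1$, since the $B_i$ are
invertible there.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:flow}]
Continuity holds because $B_i=I$ when $E_i=0$, and $wA=0$ follows
from~\eqref{eq:wA}. Differentiate~\eqref{eq:rec} with respect to the
capacity of the last store present. With $N=BMB^{-1}=D^{-1}A$ we have
$B'B^{-1}=-\Pi_+N$. Hence
\[
 N'=N\Pi_+N-\Pi_+N^2=\Pi_-N\Pi_+N-\Pi_+N\Pi_-N,\qquad (wD)'=w\Pi_+A .
\]
Multiplying the first equation by $D$ gives the equation for $A$. The
second gives that for $w$, since $w\Pi_+A\Pi_-=-w\Pi_-A\Pi_-$.
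\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Put $\rho=\eta_2/\eta_1$, $\epsilon=e^{-\theta E_1}$ and
$\Gamma=\bar he^{\theta\bar x}$. For $\alpha\in(0,1]$ and
$\vartheta\in[\theta/2,\theta]$, consider
\[
 \Phi=(he^{-\theta s_1}+\alpha)\,e^{-\vartheta s_2},
\]
where $h$ is the current value of $h_t$. Divide each GRTEF step into three
stages.
\begin{enumerate}
\item Add $\xi(t)$ to $s_1$, ignoring its capacity, and update $h$. By (L),
the conditional mean change in $\Phi$ is zero.
\item If $s_1<0$, raise it continuously to $0$, lowering $s_2$ at the same
rate. If $s_1>E_1$, lower it continuously to $E_1$, raising $s_2$ at $\rho$
times that rate. The derivative of $\Phi$ along these two paths is
$e^{-\vartheta s_2}$ times, respectively,
\begin{equation}\label{eq:der}
 \vartheta\alpha-(\theta-\vartheta)he^{-\theta s_1}
 \qquad\text{and}\qquad
 (\theta-\rho\vartheta)he^{-\theta s_1}-\rho\vartheta\alpha .
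\end{equation}
Here $he^{-\theta s_1}$ lies in $[1,\Gamma]$ on the first path and in
$[\epsilon/\Gamma,\Gamma\epsilon]$ on the second.
\item Truncate $s_2$ to $[0,E_2]$. If it is raised by $z$, then $s_1=0$ and
$z$ is the unserved energy; $\Phi$ falls by
$(h+\alpha)(e^{\vartheta z}-1)$. If it is lowered by $z'$, then $s_1=E_1$;
$\Phi$ rises by $(h\epsilon+\alpha)e^{-\vartheta E_2}(1-e^{-\vartheta z'})$.
\end{enumerate}
We shall take $\alpha$ to be a constant multiple of $\epsilon$. Since
$z,z'\le\bar x$, the fall and the rise in stage~3 are then within constant
factors of $z$ and $\epsilon e^{-\vartheta E_2}z'$ respectively. Since
$\Phi$ is bounded, its long-run mean change is zero.

For the upper bound take $\alpha=2\Gamma\epsilon/\rho$ and
$\vartheta=\theta(1-\alpha)$, with $R$ so large that $\alpha\le1/2$. Both
expressions in~\eqref{eq:der} are then nonpositive. So in stage~3 the mean
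fall is at most the mean rise, and $U=O(\epsilon e^{-\vartheta E_2})$. This
is the upper bound in~\eqref{eq:two}.

For the lower bound take $\alpha=(1-\rho)\epsilon/\Gamma$ and
$\vartheta=\theta(1-\alpha/(2\Gamma))$. Both expressions
in~\eqref{eq:der} are now nonnegative, so the mean fall is at least the
mean rise. Let $U_1$ be the mean shortfall passed on by store~1. It is
$O(\epsilon)$, by the upper bound with $E_2=0$. The mean overflow of
store~1 is $\mu+U_1$. So in stage~2 the level $s_2$ gains on average
$\rho(\mu+U_1)-U_1$, which is at least $\rho\mu/2$ if $R$ is large. The
long-run mean of $z'$ is at least as great. Hence $U$ is at least a
positive constant times $\epsilon e^{-\vartheta E_2}$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
For the upper bound use only technologies $1$ and $n$, with all four
ratings equal to $\bar x$. These ratings cost $O(1)$ and never restrict
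GRTEF. Take $\theta E_1=\log L$ and $\theta(E_1+E_n)=L+a$. By
Proposition~\ref{prop:two} applied to this pair, $U\le\delta$ if $a$ is a
large constant and $L$ is large. The cost is as in~\eqref{eq:law}.

Conversely, take any design with $U\le\delta$, and remove its rate
constraints. Move all its capacity to store~1.
Corollary~\ref{cor:mono} and~\eqref{eq:two} then show that $Y_n\ge R$ and
$\theta Y_n\ge L-b_2$ for small $\delta$. Next put $y=\max(E_1,R)$, and
instead move capacity so that store~1 has $y$ and store~2 has the rest.
This gives
\begin{equation}\label{eq:low}
 \theta Y_n\ge L-b_2+b_1(Y_n-y)e^{-\theta y}.
\end{equation}
The cost of the design is at least
\[
 c_nY_n+(c_1-c_n)E_1+\sum_{1<i<n}(c_i-c_n)E_i .
\]
Suppose that the cost exceeds our upper bound by at most $O(1)$. Then
$E_1=O(\log L)$, and so $Y_n-y\ge L/(2\theta)$. Write $\theta y=\log L+z$.
By~\eqref{eq:low}, $\theta$ times the cost is at least
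\[
 c_nL+(c_1-c_n)\log L
 +\Bigl[(c_1-c_n)z+\frac{c_nb_1}{2\theta}e^{-z}\Bigr]
 +\theta\sum_{1<i<n}(c_i-c_n)E_i-O(1).
\]
The bracket is bounded below and tends to infinity with $|z|$. This
proves~\eqref{eq:law}. It also shows that $z$ and the intermediate
capacities are bounded, and hence that $\theta Y_n=L+O(1)$.

A single technology $i<n$ costs at least $c_i(L-b_2)/\theta$. For
technology $n$ alone we have $y=R$, and~\eqref{eq:low} gives
$\theta Y_n\ge(1+b_1e^{-\theta R}/\theta)L-O(1)$. The last assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Write $A=\left(\begin{smallmatrix}S&X\\Z&T\end{smallmatrix}\right)$ and
$w=(w^+,w^-)$, with the phases of $\cJ_+$ first. Then~\eqref{eq:flow} reads
\begin{gather*}
 S'=XZ,\qquad X'=XT,\qquad Z'=\eta^{-1}ZS,\qquad T'=\eta^{-1}ZX,\\
 (w^+)'=\eta^{-1}w^+S,\qquad (w^-)'=w^-T,
\end{gather*}
and $U=w^-(Y_n)\one$. Continue the solution beyond $Y_n$ with
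$\eta=\eta_n$. Since $A$ is a generator, $X$ and $Z$ are nonnegative and
$w$ stays positive. The entries of $S$ and $T$ are nondecreasing. The
diagonal of $A$ is therefore bounded below, and so $A$ is bounded,
uniformly in $y$ and the capacities.

We use a standard estimate. Let $T_0$ be irreducible with nonnegative
off-diagonal entries, and let $-\lambda$ be its dominant eigenvalue. The
number $\Gamma=\sup_{y\ge0}\|e^{y(T_0+\lambda I)}\|$ is finite and locally
bounded in $T_0$, because the dominant eigenvector is positive. Suppose
that a row vector satisfies $\omega'=\omega(T_0+R(y))$. Variation of
constants and Gronwall's inequality give, for $y\ge a$,
\begin{equation}\label{eq:gron}
 \|\omega(y)-\omega(a)e^{(y-a)T_0}\|\le
 \Gamma\|\omega(a)\|e^{-\lambda(y-a)}
 \Bigl(e^{\Gamma\int_a^\infty\|R\|}-1\Bigr).
\end{equation}
If $R$ is integrable and $\omega\ge0$, then taking $a$ large shows that
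$e^{\lambda y}\omega(y)$ converges to a multiple of the dominant left
eigenvector. The multiple is positive unless $\omega=0$.

\emph{Step 1: one store.} Let bars denote the solution with
$\eta\equiv\eta_1$. The matrices $\bar S,\bar T$ increase to limits
$S_*,T_*$. For $y>0$ both are irreducible. Indeed, the input chain can
follow a path between any two phases of one sign while spending so little
time in phases of the other sign that the store does not reach its opposite
boundary. Also $\bar Z(y)\one=-\bar T(y)\one$ lists the rates at which
excursions from empty reach level $y$. Since $\mu>0$, an unlimited store
which starts in a surplus phase has a positive chance of never returning to
its initial level. Hence $T_*\one\ne0$, and $T_*$ has a dominant eigenvalue
$-\theta<0$. Let $\nu$ and $h$ be its positive left and right eigenvectors,
with $\nu\one=\nu h=1$.

Since $\bar T\le T_*$, we have $(\bar Xh)'\le-\theta\bar Xh$. So $\bar X$,
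$S_*-\bar S$ and $T_*-\bar T$ are all $O(e^{-\theta y})$. In particular
$S_*\one=0$. Let $p$ be the stationary law of $S_*$. By~\eqref{eq:gron},
there are $K,W>0$ with
\[
 e^{\theta y}\bar w^-\to K\nu,\qquad \bar w^+\to Wp,\qquad
 \bar Z\to Z_*=(-T_*\one)\,p .
\]
The first limit gives the assertion about a single store. The quantity
$\eta_1\bar w^+\one-\bar w^-\one$ has derivative
$\bar w^+(\bar S\one+\bar X\one)=0$ and initial value $\mu$. So
$W=\mu/\eta_1$ and $\kappa=K/W$. Further, $\nu Z_*=\theta p$, and
$\bar w\bar A=0$ gives $\bar w^+\bar Xh=-\bar w^-\bar Th$. Therefore
\begin{equation}\label{eq:key}
 \nu\bar Z(y)\bar X(y)h=(\theta^2\kappa+o(1))\,e^{-\theta y}.
\end{equation}

\emph{Step 2: the change in the decay rate.} Put
$\epsilon=e^{-\theta E_1}$ and $x=y-E_1\ge0$. All the estimates below are
uniform in $E_2,\dots,E_n$. The two solutions agree at $x=0$. As long as
$Th\le-\theta h/2$, we have $(Xh)'\le-\theta Xh/2$, and hence
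\begin{equation}\label{eq:boot}
 X=O(\epsilon e^{-\theta x/2}),\qquad T-T_*=O(\epsilon),\qquad
 S-S_*=O(\epsilon).
\end{equation}
For small $\epsilon$, the second estimate keeps that inequality strict.
So~\eqref{eq:boot} holds for all $x\ge0$. It follows that $T$ has a limit
$T_\infty$, and that $\int_{E_1}^\infty\|T_\infty-T\|=O(\epsilon)$. Since
$Z_*S_*=0$,
\begin{align*}
 (Z-Z_*)'&=\eta^{-1}(Z-Z_*)S+\eta^{-1}Z_*(S-S_*),\\
 (X-\bar X)'&=(X-\bar X)T+\bar X(T-\bar T).
\end{align*}
The propagator of the first equation is substochastic, and that of the
second decays at rate $\theta/2$. Hence $Z-Z_*=o(1)+O(\epsilon x)$ and
$X-\bar X=O(\epsilon^2e^{-\theta x/2})$. These give
$\int_{E_1}^\infty\|ZX-\bar Z\bar X\|=o(\epsilon)$, and so
\[
 T_\infty-T_*=\int_{E_1}^\infty
 \Bigl(\frac1{\eta(y)}-\frac1{\eta_1}\Bigr)\bar Z\bar X\,dy+o(\epsilon).
\]
Let $-\theta_\infty$ be the dominant eigenvalue of $T_\infty$. First-order
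perturbation of a simple eigenvalue, together with~\eqref{eq:key}, yields
\begin{equation}\label{eq:shift}
 \theta-\theta_\infty=\nu(T_\infty-T_*)h+O(\epsilon^2)
 =\theta\kappa\sum_{i<n}d_ie^{-\theta Y_i}+o(\epsilon).
\end{equation}
The normalised dominant left eigenvector of $T_\infty$ is $\nu+o(1)$, and
$w^-(E_1)=K\epsilon(\nu+o(1))$. Applying~\eqref{eq:gron} with
$T_0=T_\infty$ and $a=E_1$, we get
\[
 U=(1+o(1))\,K\epsilon\,e^{-\theta_\infty(Y_n-E_1)} .
\]
The sum in~\eqref{eq:shift} is at least $d_1\epsilon$, and
$\epsilon E_1\to0$. This proves~(a).

\emph{Step 3: optimisation.} Part (a), for a pair of stores,
implies~\eqref{eq:two}. The proof of Theorem~\ref{thm:law} therefore
applies. It shows that optimal designs, which exist by continuity, have
$\theta Y_n=L+O(1)$. It also shows that the numbers
$z_i=\kappa Le^{-\theta Y_i}$, $i<n$, stay in a compact subset of
$(0,\infty)$. They are otherwise restricted only by
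$z_1\ge\dots\ge z_{n-1}$. On such a set, (a) turns the constraint
$U\le\delta$ into
\begin{equation}\label{eq:con}
 \theta Y_n\ge L+\log K+\sum_{i<n}d_iz_i+o(1).
\end{equation}
The cost is $c_nY_n+\sum_{i<n}(c_i-c_{i+1})Y_i$. For given $z$, its least
value is thus $\theta^{-1}$ times
\[
 c_n(L+\log K)+(c_1-c_n)\log(\kappa L)+f(z)+o(1),
\]
where $f(z)=\sum_{i<n}[c_nd_iz_i-(c_i-c_{i+1})\log z_i]$. Let
$\hat c_i\le c_i$ be the height of the hull at $1/\eta_i$. Then
$\hat c_i-\hat c_{i+1}=\sigma_id_i$, $\hat c_1=c_1$ and $\hat c_n=c_n$.
Summation by parts gives
\[
 f(z)=\sum_{i<n}d_i(c_nz_i-\sigma_i\log z_i)
 +\sum_{1<i<n}(c_i-\hat c_i)\log\frac{z_{i-1}}{z_i}.
\]
The first sum is uniquely minimised by $z_i=\sigma_i/c_n$. The second is
nonnegative. It vanishes at that point, because $c_i>\hat c_i$ implies
$\sigma_{i-1}=\sigma_i$. Optimal designs therefore have
$z_i\to\sigma_i/c_n$, with equality in~\eqref{eq:con} up to $o(1)$. Since
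$\sum_{i<n}d_i\sigma_i=c_1-c_n$, this proves~(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Write $x_t=\re(t)$. Let $F(x,a)$ be the largest $r_2$ compatible with
$r_1=a$, with~\eqref{eq:rate} and with $u\ge0$. As a function of $a$ it is
concave and piecewise linear, on an interval containing $[-P_1,0]$. Its
slope lies in $\{0,-\eta_2,-1\}$ for $a<0$ and in $\{0,-\eta_2/\eta_1\}$ for
$0<a<\eta_1x^+$, and equals $-1/\eta_1$ thereafter. Let $a_k(x)$ be the
maximiser of $ka+F(x,a)$ nearest to zero. The maximum is $g_k(x)$. From the
slopes we read off the following.
\begin{enumerate}
\item[(i)] $a_0(x)\le0\le a_1(x)$, and $a_k(x)\le\eta_1x^+$.
\item[(ii)] Between consecutive points of $\cK$, the function
$k\mapsto g_k(x)$ is affine with slope $a_k(x)$.
\item[(iii)] $a_k(x)<0$ if $x<0$ and $k<1$. Also $a_k(x)>0$ if $x>0$ and
$k>\eta_2/\eta_1$.
\end{enumerate}
The drift hypothesis gives $\theta>0$. Since $g_1(x)=x$ for $x<0$, we also
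have $\theta<\infty$.

\emph{Upper bound.} Put $\epsilon=1/L$ and $\vartheta=\theta-\epsilon$. By
(ii) and (iii), $\Ex\,e^{-\theta g_k(X)}$ is strictly convex in $k$ between
consecutive points of $\cK$, and it is at most $1$ at those points. Also
$\sup_k\Ex\,e^{-\theta g_k(X)/2}<1$. Convexity in the exponent then gives a
constant $c>0$ such that, for large $L$,
\begin{equation}\label{eq:slack}
 \Ex\,e^{-\vartheta g_k(X)}\le e^{-c(\epsilon+\dist(k,\cK))},
 \qquad 0\le k\le1 .
\end{equation}
Let $\Delta=\max(P_1,Q_1)$, and let $\zeta\in(0,1)$ be a small constant.
Define $k(s)=1$ for $s\le\Delta$. Thereafter let
$k'=-\zeta(\epsilon+\dist(k,\cK))$ until $k$ reaches $0$, where it stays.
Let $E_1$ exceed by $\Delta$ the point at which $0$ is reached. Integration
gives $E_1=O(\log L)$.

At time $t$ take $r_1=a_k(x_t)$ with $k=k(s_1(t-1))$. By (i), $s_1$ stays
in $[0,E_1]$. Add $f_t=F(x_t,r_1)$ to store~2, truncating its level to
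$[0,E_2]$. By (i) again, $f_t<0$ only when $x_t<0$. Any energy discarded is
dealt with as in Section~\ref{sec:model}. Put
\[
 \Phi_t=\exp\Bigl\{-\vartheta\Bigl(\int_0^{s_1(t)}k(s)\,ds
 +f_1+\dots+f_t\Bigr)\Bigr\}.
\]
By Gronwall's inequality, $k$ changes by
$O(\zeta(\epsilon+\dist(k,\cK)))$ over a distance $\Delta$. Up to an error
of that size, $\log(\Phi_t/\Phi_{t-1})$ equals $-\vartheta g_k(x_t)$. For
small $\zeta$, \eqref{eq:slack} thus shows that the conditional mean of
$\Phi_t/\Phi_{t-1}$ is at most $e^{-c\epsilon/2}$.

Suppose that energy is unserved at time $t$, and let $t'<t$ be the last
time at which store~2 was full. Then $f_{t'+1}+\dots+f_t<-E_2$, and so
$\Phi_t/\Phi_{t'}\ge e^{\vartheta(E_2-E_1)}$. The amount unserved is at
most $P_2$. Markov's inequality, summed over the possible $t'$, gives
$U=O(Le^{-\vartheta(E_2-E_1)})$. Hence some $E_2=L/\theta+O(\log L)$ meets
the standard.

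\emph{Lower bound.} For $k\in[0,1]$, every decision satisfies
\begin{equation}\label{eq:dual}
 kr_1+r_2\le g_k(x)+u^- .
\end{equation}
Indeed, if $u<0$, reduce any charging of store~1, and then reduce $r_2$,
until $u=0$. This is possible because $x\ge-P_2$, and it lowers the left
side by at most $u^-$.

Choose $k^*\in\cK$ with $\Ex\,e^{-\theta g(X)}=1$, where $g=g_{k^*}$. Let
$\tilde{\mathbb P}$ be the law under which each $x_t$ is independently
tilted by $e^{-\theta g}$. Under it, $g(x_t)$ has negative mean. Put $l=1$
if $k^*<1$, and $l=\eta_2/\eta_1$ otherwise. By (ii) and (iii), there is
$a>0$ such that the set $\mathcal B=\{x:g_l(x)\le g(x)-2a\}$ has tilted
probability $q>0$.

Divide time into blocks of length $N=\lfloor E_1/a\rfloor+1$. Call a block
\emph{bad} if all its inputs lie in $\mathcal B$. Over a bad block,
\eqref{eq:dual} with $k=l$ gives
\[
 \sum(k^*r_1+r_2)\le\sum(g+u^-)-2aN+E_1\le\sum(g+u^-)-a .
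\]
At other times use~\eqref{eq:dual} with $k=k^*$. Let $b(t)$ be the number of
bad blocks completed by time $t$. For any policy and any initial levels we
obtain
\[
 \ue(t)\ge Z(t)-E_1-E_2,\qquad Z(t)=a\,b(t)-\sum_{j\le t}g(x_j).
\]
Put $Y=E_1+E_2+y_0$, where $y_0\ge1$ is a large constant, and let $\tau$ be
the first time that $Z\ge Y$. Then $\ue(\tau)\ge1$. The increments of $Z$
are bounded. So for a large constant $C$ we have $\tau\ge Y/C$ and, by the
law of large numbers, $\tilde{\mathbb P}(\tau\le CY)\ge3/4$. The variable
$b(\lfloor Y/C\rfloor)$ is binomial with mean $\lfloor Y/(CN)\rfloor q^N$,
and its median is within $1$ of its mean. Thus, with tilted probability at
least $1/4$, both $\tau\le CY$ and $b(\tau)\ge Ye^{-C'(E_1+1)}-2$, for a
constant $C'$.

The likelihood ratio $d\mathbb P/d\tilde{\mathbb P}$ at time $\tau$ is
$e^{\theta(ab(\tau)-Z(\tau))}$, and $Z(\tau)\le Y+O(1)$. This bounds
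$\mathbb P(\tau\le CY)$ from below. Applying the bound to successive windows
of length $\lceil CY\rceil$ gives
\[
 \log U\ge-\theta Y+\theta aYe^{-C'(E_1+1)}-\log Y-O(1).
\]
Now suppose that $U\le\delta$ and that the capacity cost
$c_2(Y-y_0)+(c_1-c_2)E_1$ is at most $c_2L/\theta+O(\log L)$. The last
display shows in turn that $Y=L/\theta+O(\log L)$, that $E_1=O(\log L)$,
and that $Le^{-C'E_1}=O(\log L)$. The last of these gives
$E_1\ge(\log L)/(2C')$ for large $L$, which completes the proof.
\end{proof}

\end{document}
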